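\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\begin{document}

\mainmatter
\title{Short Proofs for Max-Sum Diversification in Semi-metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Max-Sum Diversification}
\institute{}
\maketitle

\begin{abstract}
Search and summarization systems must return a few items that are relevant and also unlike one another. Max-sum diversification models this task by maximizing a monotone submodular function plus a sum of pairwise distances. When the triangle inequality holds up to a factor $\alpha$, Abbasi Zadeh and Ghadiri~\cite{ag} proved that a greedy algorithm is a $2\alpha$-approximation under a cardinality constraint, and that local search is a $2\alpha^2$-approximation under a matroid constraint. We give short proofs of both theorems by pairing each selected item with one optimal item. The proofs need no case analysis on the overlap of the two solutions, and the second one improves $2\alpha^2$ to $2\alpha$, which is tight.
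\end{abstract}

\section*{Introduction}
A user who searches for ``Mercury'' may have in mind a planet, a metal or a singer, so ten excellent pages about the planet can make a poor answer. Borodin et al.~\cite{borodin} balance relevance against variety by scoring a set of results with a monotone submodular function plus the sum of its pairwise distances. For metric distances they obtain a $2$-approximation, by a greedy algorithm under a cardinality constraint and by local search under a matroid constraint. For the distance term alone, the greedy bound is due to Birnbaum and Goldman~\cite{bg}, who used factor-revealing linear programs, and the local search bound was found independently by Abbassi et al.~\cite{amt}.

Many useful distances are only \emph{semi-metrics}: they are symmetric and non-negative, have $d(u,u)=0$, and satisfy
\[
d(u,v)\le\alpha\bigl(d(u,w)+d(w,v)\bigr)
\]
for some fixed $\alpha\ge1$. Sydow~\cite{sydow} studied the distance term alone under such an inequality. Abbasi Zadeh and Ghadiri~\cite{ag} showed that the two algorithms of~\cite{borodin} have ratios $2\alpha$ and $2\alpha^2$ for the full objective. For the distance term over a matroid of rank $p$, Ghadiri et al.~\cite{smooth,meta} later obtained the ratios $O(\alpha^{3/2})$ and $O(\alpha+\alpha^2/p)$.

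The greedy analyses in~\cite{borodin,ag} bound, at every step, the average distance from the current set to the optimal items outside it. They split the two solutions into three parts, treat a boundary case separately, and combine four relations with specially chosen multipliers. The recent analysis of Zadicario and Milo~\cite{zm} rests on the same bound. We do not need this bound. Instead, each greedy item in turn is paired with the nearest optimal item that is still unpaired, and one triangle inequality accounts for each optimal distance. For local search, the proofs in~\cite{borodin,ag} set aside the items common to the two solutions and distinguish cases by how many remain. We keep the common items, which removes these cases and the second factor of $\alpha$.

The ingredients have earlier sources. Grinberg and Petrov~\cite{gp} use the nearest-item pairing to show that a greedy algorithm is exactly optimal for ultrametric distances; we have not seen it applied to the present problem. Our treatment of the submodular term is the classical one of Fisher et al.~\cite{fnw}. The pairing of two bases is Brualdi's~\cite{brualdi}, and is a standard tool for local search (see, e.g.,~\cite{cez}). The count of triangles in Lemma~\ref{lem:count} is that of~\cite{borodin,ag}; what changes is that we apply it to whole bases. We prove all the lemmas below, assuming only Hall's marriage theorem and elementary facts about matroids.

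\section*{Problem 1. Diversification with a Cardinality Constraint}
We are given a finite set $U$, a semi-metric $d$ on $U$ with parameter $\alpha$, a non-negative monotone submodular function $f$ on the subsets of $U$, a weight $\lambda\ge0$, and a positive integer $p\le|U|$. Writing $d(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$, we seek a set $S\subseteq U$ that
\[
\text{maximizes}\quad \phi(S)=f(S)+\lambda d(S)\qquad\text{subject to}\quad |S|=p.
\]

We use the notation of~\cite{borodin,ag} for marginal gains:
\begin{align*}
f_u(T)&=f(T+u)-f(T), & \phi_u(T)&=f_u(T)+\lambda d_u(T),\\
d_u(T)&=\textstyle\sum_{v\in T}d(u,v), & \phi'_u(T)&=\tfrac12 f_u(T)+\lambda d_u(T).
\end{align*}
If $T\subseteq T'$, then $f_u(T)\ge f_u(T')$ for every $u\in U$. This is submodularity when $u\notin T'$, and monotonicity when $u\in T'$.

\begin{algorithm}
\caption{Greedy algorithm~\cite{borodin}}
\label{alg:greedy}
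\begin{algorithmic}[1]
\STATE $S_0=\emptyset$
\FOR{$j=1,\dots,p$}
  \STATE choose any $s_j\in U\setminus S_{j-1}$ with the largest value of $\phi'_{s_j}(S_{j-1})$
  \STATE $S_j=S_{j-1}+s_j$
\ENDFOR
\RETURN $S=S_p$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:sub}
If $O=\{o_1,\dots,o_p\}$ and $T_1,\dots,T_p$ are subsets of a set $S$, then
\[
\sum_{j=1}^p f_{o_j}(T_j)\ge f(O)-f(S).
\]
\end{lemma}
\begin{proof}
The $j$th term is at least $f_{o_j}(S\cup\{o_1,\dots,o_{j-1}\})$. These lower bounds telescope to $f(S\cup O)-f(S)\ge f(O)-f(S)$.\qed
\end{proof}

\begin{theorem}
\label{thm:greedy}
Let $S$ be the output of Algorithm~\ref{alg:greedy} and let $O$ be an optimal solution. Then
\begin{equation}
\label{eq:main}
\phi(S)\ \ge\ \frac12 f(O)+\frac{\lambda}{2\alpha}d(O)\ \ge\ \frac{1}{2\alpha}\phi(O).
\end{equation}
\end{theorem}
\begin{proof}
For $i=1,\dots,p$ in turn, let $o_i$ be an element of $O\setminus\{o_1,\dots,o_{i-1}\}$ nearest to $s_i$, taking $s_i$ itself if it is in this set. If $i<j$, then $o_j$ was available when $o_i$ was chosen. Hence $o_j\ne s_i$, and
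\begin{equation}
\label{eq:near}
d(o_i,o_j)\le\alpha\bigl(d(s_i,o_i)+d(s_i,o_j)\bigr)\le2\alpha\,d(s_i,o_j).
\end{equation}
In particular $o_j\notin S_{j-1}$, so $o_j$ was a candidate at step $j$. Therefore
\begin{align*}
\tfrac12 f(S)+\lambda d(S)
&\ge\sum_j\phi'_{s_j}(S_{j-1}) &&\text{(telescoping, $f(\emptyset)\ge0$)}\\
&\ge\tfrac12\sum_j f_{o_j}(S_{j-1})+\lambda\sum_{i<j}d(s_i,o_j) &&\text{(greedy choice)}\\
&\ge\tfrac12\bigl(f(O)-f(S)\bigr)+\frac{\lambda}{2\alpha}d(O) &&\text{(Lemma~\ref{lem:sub} and \eqref{eq:near}).}
\end{align*}
Adding $\frac12f(S)$ to both sides gives the first inequality in~\eqref{eq:main}. The second holds because $\alpha\ge1$ and $f(O)\ge0$.\qed
\end{proof}

\section*{Problem 2. Diversification with a Matroid Constraint}
Keep $U$, $d$, $f$ and $\lambda$ as above, and let $\mathcal M$ be a matroid of rank $p$ on $U$. We now seek a set $S$ that
\[
\text{maximizes}\quad\phi(S)\qquad\text{subject to}\quad S\text{ being independent in }\mathcal M.
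\]
Since $\phi$ is monotone, some basis is optimal. The problem is trivial for $p\le1$, so, as in~\cite{borodin,ag}, we take $p\ge2$.

\begin{algorithm}
\caption{Local search algorithm~\cite{borodin}}
\label{alg:local}
\begin{algorithmic}[1]
\STATE choose an independent pair $\{x,y\}$ with the largest value of $\phi(\{x,y\})$
\STATE extend $\{x,y\}$ to a basis $S$
\WHILE{some $v\in S$, $u\notin S$ give a basis $S-v+u$ with $\phi(S-v+u)>\phi(S)$}
  \STATE $S=S-v+u$
\ENDWHILE
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:local}
Let $S$ be the output of Algorithm~\ref{alg:local} and let $O$ be an optimal basis. Then~\eqref{eq:main} holds. Thus the algorithm is a $2\alpha$-approximation, and in particular a $2\alpha^2$-approximation.
\end{theorem}

The ratio $2\alpha$ is mentioned in~\cite{ag} where this problem is introduced, and their Lemma~5 is stated with the corresponding constant. The proof of that lemma, however, loses a further factor of $\alpha$ when $|S\setminus O|=2$, and their theorem gives $2\alpha^2$.

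We use two lemmas. The first supplies the pairing, and the second takes the place of~\eqref{eq:near}. Neither requires $S$ and $O$ to be disjoint.

\begin{lemma}[Brualdi~\cite{brualdi}]
\label{lem:pair}
Any two bases can be listed as $S=\{s_1,\dots,s_p\}$ and $O=\{o_1,\dots,o_p\}$ so that $S-s_i+o_i$ is a basis for every $i$.
\end{lemma}
\begin{proof}
For $o\in O$, let $N(o)$ be the set of $s\in S$ for which $S-s+o$ is a basis. If $o\in S$, then $N(o)=\{o\}$; otherwise $N(o)+o$ is the unique circuit in $S+o$. Thus $N(o)$ spans $o$. Every $X\subseteq O$ is therefore an independent set spanned by $\bigcup_{o\in X}N(o)$, so this union has at least $|X|$ elements. By Hall's theorem, the sets $N(o)$ have distinct representatives.\qed
\end{proof}

\begin{lemma}
\label{lem:count}
If $S=\{s_1,\dots,s_p\}$ and $O=\{o_1,\dots,o_p\}$ have size $p\ge3$, then
\[
d(O)\le\alpha\sum_{i=1}^p d_{o_i}(S-s_i).
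\]
\end{lemma}
\begin{proof}
Add the inequalities $d(o_i,o_j)\le\alpha\bigl(d(o_i,s_k)+d(o_j,s_k)\bigr)$ over all unordered pairs $\{i,j\}$ and all $k\notin\{i,j\}$. Any two distinct indices leave $p-2$ choices for the third, so the result is
\[
(p-2)\,d(O)\le\alpha(p-2)\sum_i\sum_{k\ne i}d(o_i,s_k).
\]
Divide by $p-2$.\qed
\end{proof}

We can now prove Theorem~\ref{thm:local}.

\begin{proof}
If $p=2$, the starting basis is optimal and is returned unchanged. For $p\ge3$, list $S$ and $O$ as in Lemma~\ref{lem:pair}. Each basis $S-s_i+o_i$ is either $S$ or one swap away from $S$, so its value is at most $\phi(S)$. Subtracting $\phi(S-s_i)$ gives
\[
\phi_{s_i}(S-s_i)\ge\phi_{o_i}(S-s_i).
\]
We sum this over $i$. On the left, $\sum_i d_{s_i}(S-s_i)=2d(S)$ and
\[
\sum_i f_{s_i}(S-s_i)\le\sum_i f_{s_i}(\{s_1,\dots,s_{i-1}\})\le f(S).
\]
On the right we apply Lemmas~\ref{lem:sub} and~\ref{lem:count}. This gives
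\[
f(S)+2\lambda d(S)\ \ge\ f(O)-f(S)+\frac{\lambda}{\alpha}d(O),
\]
which rearranges to~\eqref{eq:main}.\qed
\end{proof}

\begin{remark}
The usual example with two distance values shows that $2\alpha$ is tight for both algorithms. Let $U$ be the disjoint union of two $p$-element sets $S$ and $O$, with $f=0$, $\lambda=1$ and the uniform matroid of rank $p$. Give distance $2\alpha$ to all pairs in $O$ and to one pair $\{x,y\}\subseteq S$, and distance $1$ to all other pairs. This is a semi-metric with parameter $\alpha$. Algorithm~\ref{alg:greedy} may choose $x$, $y$ and then the rest of $S$. Algorithm~\ref{alg:local} may start at $S$, where no swap improves the value. The ratio $\phi(O)/\phi(S)=2\alpha\binom p2\big/\bigl(\binom p2+2\alpha-1\bigr)$ tends to $2\alpha$ as $p\to\infty$.
\end{remark}

\section*{Conclusion}
Both theorems of~\cite{ag} follow from pairing the computed solution with an optimal one and adding one inequality for each pair. The distances determine the pairing for the greedy algorithm, and the matroid determines it for local search. In both cases the ratio is $2\alpha$. The greedy proof uses only the weaker inequality $d(u,v)\le2\alpha\max\{d(u,w),d(w,v)\}$, and it is natural to ask what ratio can be achieved over a general matroid under that assumption alone.

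\end{document}
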